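\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{tikz}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\bibsection}{\section{Bibliography}}

\title{A Convexity Proof of the Exact Formulas for Information Reception in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

When adoption is observed but the spread of information is not, as in the model of \citet{BCDJ}, the likelihood is a sum over exponentially many information scenarios. \citet{Stephan} avoids this sum by using each agent only at her first opportunity to be informed. The resulting estimators rest on two theorems, which say when a plug-in formula and an adapted formula give the exact probability of being informed at that moment. This paper derives both theorems, for arbitrary degrees and in both directions, from the convexity of $x\mapsto x^n$.

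Formulas of this kind have been studied in two other fields. The first is the analysis of cascades and epidemics. The plug-in recursion is the one in the shortest-path model of \citet{KS}, and \citet{TTY} use the independence that is available within two links of the source. \citet{KN} and \citet{AKL} bound infection probabilities by means of correlation inequalities. \citet{PK} give a recent survey. The second field is probabilistic databases, and it contains the closest earlier work. \citet{GS14,GS17} bound a probability by replacing repeated variables with independent copies, which they call dissociation. They observe that a layered network yields two such bounds, one for each direction of propagation. At three links, these are the two formulas considered here. The symmetry between the formulas and the sign of their errors are thus due to them.

My contribution is the short argument. A path of three links has a first, a middle and a last transmission. Once the middle transmissions are averaged out, the probability of staying uninformed is the expectation of a product in which the first and the last exchange play the same role. Each formula replaces the variables of one of these exchanges by their means. After conditioning on the other exchange, this turns factors $E[Z^n]$ into $(E[Z])^n$, where $n$ counts links. For a positive, non-constant $Z$, the two agree precisely when $n\leq 1$. This one observation gives the conditions of both theorems and shows that they are necessary.

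Section 2 sets out the model. Section 3 states the theorems and settles two points in their original wording. Section 4 compares the proof with the alternatives, and Section 5 concludes. The Appendix contains the complete proof, which uses none of the cited results.

\section{The Model}

A village is a finite undirected network. I write $u\sim v$ if agents $u$ and $v$ are linked, and call them neighbours or friends. The dummy $S_{vt}$ equals one if $v$ is informed after the exchange of period $t$, and $Y_{vt}$ equals one if she participates in period $t$. The following parts of the model of \citet{Stephan} are needed.

\medskip
\textbf{Assumption 1:} Network and initial information. \\
The network is non-random. So is the set of agents informed at $t=0$, the injection points (IPs).

\medskip
\textbf{Assumption 2:} Diffusion. \\
There is a Bernoulli variable $I_{uv,t}$ with mean $q\in(0,1)$ for each period and each ordered pair of friends, and these variables are independent. We have $S_{vt}=1$ exactly when $S_{v(t-1)}=1$ or $S_{u(t-1)}I_{uv,t}=1$ for some $u\sim v$. Drawing $I_{uv,t}$ also when $u$ is uninformed is only a convenience, since that draw is never used.

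\medskip
\textbf{Assumption 3:} Adoption. \\
Uninformed agents do not participate. An agent decides once, in the period after she is first informed. She participates with probability $p>0$, independently of all transmissions and all other decisions.

\medskip\noindent
Let $D_t$ be the set of agents whose nearest IP is $t$ links away. The information moves at most one link per period, so an agent $i\in D_t$ cannot be informed before period $t$. The aim is to compute
\[
R_{it}=P(S_{it}=1),\qquad i\in D_t .
\]
This is the reception rate with all latent variables integrated out, written $E[r_{it}(q)]$ in \citet{Stephan}.

\section{Reception Rates and Moment Conditions}

\subsection{Information Reception Probabilities}

Replacing the neighbours' information statuses by their rates gives the \emph{plug-in formula}
\begin{equation}\label{plug}
\bar r_{it}=1-\prod_{u\in D_{t-1}:\,u\sim i}\big(1-q\,\bar r_{u(t-1)}\big),\qquad i\in D_t,
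\end{equation}
where $\bar r_{u0}=1$ for the IPs. By the \emph{way} to $i\in D_t$ I mean the graph formed by all paths of $t$ links from an IP to $i$. A \emph{circle} is a cycle in this graph.

\begin{theorem}\label{T1}
For every agent $i$ two links away from the IPs, $R_{i2}=\bar r_{i2}$. For every agent $i$ three links away, $R_{i3}\leq\bar r_{i3}$, with equality if and only if the way to $i$ contains no circle of non-IPs.
\end{theorem}

\noindent
For $i\in D_3$, let $K=D_1$ be the set of IP-neighbours and let $L$ be the set of friends of $i$ in $D_2$. The \emph{adapted formula} is
\begin{equation}\label{adapt}
\tilde r_{i3}=1-\prod_{k\in K}\Big(1-\bar r_{k1}\Big(1-\prod_{l\in L:\,l\sim k}(1-q^2)\Big)\Big).
\end{equation}

\begin{theorem}\label{T2}
For every agent $i$ three links away from the IPs, $R_{i3}\leq\tilde r_{i3}$, with equality if and only if no neighbour of $i$ has more than one friend among the IP-neighbours.
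\end{theorem}

\noindent
These are Theorems 1 and 2 of \citet{Stephan}, with the inequalities and the converse in Theorem \ref{T1} added. The original Theorem 2 also presumes that there is a circle, which is not needed. At the excluded values $q=0$ and $q=1$, both formulas are trivially exact.

\subsection{The Conditions on the Network}

Two phrases in the original statements need to be made precise.

First, the original Theorem 1 excludes only circles of non-IP \emph{non-participants}. The rates used in that paper are unconditional, and for such rates realized participation cannot matter. In village graph 1,
\[
R_{i3}=q\big(1-(1-q^2)^2\big)=2q^3-q^5,\qquad \bar r_{i3}=1-(1-q^3)^2=2q^3-q^6,
\]
whoever ends up participating. The qualification does matter if the intermediate participants are treated as surely informed, that is, if their statuses at the first opportunity and their rates are both fixed at one. The Appendix covers this version as well: the plug-in formula is then exact if and only if there is no circle avoiding the IPs and these participants.

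\begin{figure}[ht!]
\centering
\caption{Village Graph 1 (left) and Village Graph 2 (right)}
\medskip
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=6.5mm}]
\node (a) at (0,0) {IP};
\node (b) at (1.4,0) {$k$};
\node (c) at (2.8,.6) {$l_1$};
\node (d) at (2.8,-.6) {$l_2$};
\node (e) at (4.2,0) {$i$};
\draw[dashed] (a)--(b) (b)--(c) (b)--(d) (c)--(e) (d)--(e);
\node (A) at (6,0) {IP};
\node (B) at (7.4,.6) {$k_1$};
\node (C) at (7.4,-.6) {$k_2$};
\node (D) at (8.8,.6) {$l_1$};
\node (E) at (8.8,-.6) {$l_2$};
\node (F) at (10.2,0) {$i$};
\draw[dashed] (A)--(B) (A)--(C) (B)--(D) (B)--(E) (C)--(E) (D)--(F) (E)--(F);
\end{tikzpicture}
\end{figure}

Second, the original Theorem 2 requires that the neighbours of $i$ do not have ``several friends in common'' among the IP-neighbours. Both the discussion following that theorem and its proof take this to mean that no intermediate agent lies on two of the two-link paths from $K$ to $i$. This is the condition stated above. It would not suffice to forbid only that \emph{two} neighbours share \emph{two} such friends. Village graph 2 meets that weaker requirement, yet inclusion and exclusion over its three paths gives
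\[
R_{i3}=3q^3-2q^5-q^6+q^7,\qquad \tilde r_{i3}-R_{i3}=q^5(1-q)(1-q^2)>0 .
\]
The weaker requirement is still necessary, by Theorem \ref{T2}.

\subsection{Individual Moment Conditions}

By Assumption 3, an agent $i\in D_t$ has $E[Y_{i(t+1)}]=pR_{it}$. At the true parameters, therefore,
\[
E\big[Y_{i(t+1)}-p\,\bar r_{it}\big]=p\,(R_{it}-\bar r_{it}),
\]
and likewise for $\tilde r_{i3}$. At three links, this mean is zero under the condition of the relevant theorem and strictly negative otherwise.

\section{Comparison}

\citet{Stephan} sums over the number of informed IP-neighbours and evaluates a separate binomial sum for each formula. For these sums to be binomial, all IP-neighbours are given the same number of IP links and, in Theorem 2, the same number of paths to the final agent. The calculations written out there cover the two-link part of Theorem 1 and the sufficiency part of Theorem 2. The argument below never uses the distribution of a count, so it needs no sums and no assumption on degrees.

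For general degrees, the inequalities and the sufficiency statements can be read off from Theorem 11 of \citet{GS17}. One writes reception as a Boolean formula, identifies each rate with the probability of a dissociated formula, and applies the bound of \citet{GS14}, which is proved by splitting one variable at a time. Another route is to group the paths, use independence when the groups share no link, and use the inequality of \citet{Harris} when they do. Both routes apply far beyond three links. To give necessity, however, each needs a general inequality proved by induction over the variables, together with an argument for its strictness.

The proof below needs no copies of variables, no induction and no correlation inequality. After one conditioning, the exact and the approximate probability are compared factor by factor, and the case of equality is visible in each factor. At two links I use the usual independence argument and claim no improvement.

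\section{Conclusion}

The two reception formulas are one bound, read from the two ends of the way. The plug-in formula is exact when no IP-neighbour has two links forward to friends of the final agent. The adapted formula is exact when no friend of the final agent has two links back to IP-neighbours. The agents who can be used for estimation with either formula are thus found by counting links, and the set cannot be enlarged without changing the formulas.

\section{Appendix - Proofs of Theorems 1 and 2}

\subsection{A Convexity Inequality}

\begin{lemma}\label{L}
Let $A$ and $B$ be disjoint sets of agents, and let $X_w$, $w\in A\cup B$, be independent Bernoulli variables with means $a_w\in(0,1]$. With $u$ ranging over $A$ and $v$ over $B$,
\[
E\prod_{u\sim v}(1-qX_uX_v)\;\geq\;\prod_{u}\Big(1-a_u+a_u\prod_{v:\,v\sim u}(1-qa_v)\Big).
\]
Equality holds if and only if every $v\in B$ with $a_v<1$ has at most one friend in $A$.
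\end{lemma}

\begin{proof}
Let $n_v=\sum_{u:\,u\sim v}X_u$. Conditioning on $(X_u)_{u\in A}$ and using the convexity of $x\mapsto x^{n_v}$ between $1-q$ and $1$ gives
\begin{align*}
E\prod_{u\sim v}(1-qX_uX_v)
&=E\prod_v\big(1-a_v+a_v(1-q)^{n_v}\big)\\
&\geq E\prod_v(1-qa_v)^{n_v}
=E\prod_u\Big(\prod_{v:\,v\sim u}(1-qa_v)\Big)^{X_u}.
\end{align*}
By independence, the last expression is the asserted bound. All factors are positive, and the comparison for $v$ is strict exactly when $a_v<1$ and $n_v\geq2$. Since every $a_u$ is positive, $P(n_v\geq2)>0$ exactly when $v$ has at least two friends in $A$.
\end{proof}

\subsection{The Probability of Staying Uninformed}

An agent in $D_t$ can be informed in period $t$ only by a friend in $D_{t-1}$. For $k\in K=D_1$, put $X_k=S_{k1}$. These variables depend on disjoint sets of first-period transmissions, so they are independent, and their means are $a_k=\bar r_{k1}\in(0,1)$. For $i\in D_2$, it follows that
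\begin{equation}\label{two}
1-R_{i2}=E\prod_{k\in K:\,k\sim i}(1-X_kI_{ki,2})=\prod_{k\in K:\,k\sim i}(1-q\,\bar r_{k1})=1-\bar r_{i2}.
\end{equation}

For $i\in D_3$ and $l\in L$, put $X_l=I_{li,3}$, with mean $a_l=q$. Agent $i$ is informed in period 3 exactly when $X_kI_{kl,2}X_l=1$ for some linked pair $k\in K$, $l\in L$. All the variables $X_k$, $I_{kl,2}$ and $X_l$ are independent, and each $I_{kl,2}$ belongs to just one pair. Hence
\begin{equation}\label{three}
1-R_{i3}=E\prod_{k\sim l}(1-X_kI_{kl,2}X_l)=E\prod_{k\sim l}(1-qX_kX_l).
\end{equation}

\subsection{Proof of Theorem 1}

\begin{proof}
The first claim is \eqref{two}. For the second, apply Lemma \ref{L} to \eqref{three} with $(A,B)=(L,K)$:
\[
1-R_{i3}\geq\prod_{l\in L}\big(1-q+q(1-\bar r_{l2})\big)=1-\bar r_{i3}.
\]
The inequality is strict exactly when some $k\in K$ has two friends $l,l'\in L$. In that case $k,l,i,l'$ is a circle of non-IPs. Conversely, the way restricted to $L\cup\{i\}$ is a star, so any circle of non-IPs passes through some $k\in K$, whose two neighbours on the circle lie in $L$.
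\end{proof}

\noindent
The same proof applies when the statuses and rates of a set $C\subseteq D_1\cup D_2$ of participants are fixed at one, as in Section 3.2. An agent $k\in K\cap C$ has $a_k=1$, which both \eqref{two} and the lemma allow. An agent $l\in L\cap C$ contributes the factor $P(I_{li,3}=0)=1-q$ to both $1-R_{i3}$ and $1-\bar r_{i3}$, and can be removed from $L$. The inequality is then strict exactly when some $k\in K\setminus C$ has two friends in $L\setminus C$, that is, when some circle avoids the IPs and $C$.

\subsection{Proof of Theorem 2}

\begin{proof}
Apply Lemma \ref{L} to \eqref{three} with $(A,B)=(K,L)$:
\[
1-R_{i3}\geq\prod_{k\in K}\Big(1-\bar r_{k1}+\bar r_{k1}\prod_{l\in L:\,l\sim k}(1-q^2)\Big)=1-\tilde r_{i3}.
\]
Since $a_l=q<1$, equality holds exactly when every $l\in L$ has at most one friend in $K$. The other neighbours of $i$ are at least three links from the IPs and have no friend in $K$.
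\end{proof}

\end{document}
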